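\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exa}[theo]{Example}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\inner}[1]{\langle{#1}\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\newcommand{\rirr}{\rho_{\rm irr}}
\newcommand{\rterm}{\rho_{\rm term}}
\newcommand{\rweak}{\rho_{\rm weak}}

\begin{document}
\title{State Complexity of Locally Irreducible Tail-Biting Trellises}
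\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much larger a locally irreducible linear tail-biting trellis can be than the best linear trellis for the same code. Size is measured by the width, that is, the largest state space dimension. For trellises of length~$m$ that are irreducible on all intervals of length~$t$, where $2\le t<m$, the worst-case ratio to the optimal width is shown to be exactly $\lceil m/t\rceil$. If one only assumes that no sequence of reductions on such intervals makes the trellis smaller, the ratio is at most $\lceil m/t\rceil+1$, and it equals~$2$ for $t\ge m/2$. If one only assumes that no single reduction does so, the ratio is at most $2\lceil m/t\rceil$, and it is asymptotic to $2m/t$ as $t$ and $m/t$ tend to infinity. In this regime, reductions that change no state space dimension are thus worth a factor of two. It also follows that the largest width of a minimal tail-biting trellis of a code is attained by a conventional trellis.
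\end{abstract}

\section{Introduction}\label{S-Intro}
A tail-biting trellis of a linear block code may need as few as the square root of the number of states of a conventional trellis~\cite{WLK95,CFV99}. The price for this gain is a much harder realization theory. Koetter and Vardy~\cite{KoVa02,KoVa03} showed that a code typically has many incomparable minimal trellises, all of which are products of elementary trellises based on shortest generators. These trellises have since been related to the BCJR construction and classified~\cite{NoSh06,GLW11,CoBo15,Du15}.

A different approach was taken by Gluesing-Luerssen and Forney~\cite{GLF13}, building on~\cite{FGL13}. They start from an arbitrary trellis of length~$m$ and improve it by \emph{$t$-reductions}, which replace $t$ consecutive constraint codes without enlarging a state space or changing the code. For $t$ below the minimum span lengths of the code and its dual, they characterize the $t$-irreducible trellises by observability and controllability of fragments. A distinctive feature of their procedure is its use of \emph{non-strict} reductions, which leave all state space dimensions unchanged but prepare a later gain.

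In this paper we ask how good the outcome of local reduction is. Lower bounds on the state complexity of tail-biting trellises have been studied in detail~\cite{WLK95,CFV99,SRB04}. We are not aware of bounds in the opposite direction that compare an arbitrary irreducible trellis, or even an arbitrary minimal one, with the best trellis of the code.

The answer depends on when one stops reducing. Let $2\le t<m$ and $r=\lceil m/t\rceil$, and let $S$ be the least possible size of the largest state space in a linear trellis of the code. We show that a $t$-irreducible trellis has at most $S^r$ states at each time, and that this exponent is best possible for all $m$ and~$t$ and over every finite field. If no sequence of $t$-reductions makes the trellis smaller, the bound is $S^{r+1}$, and it is $S^2$ if $r=2$. For each $r\ge3$ the exponent $r+1$ is approached by suitable long trellises. If merely no single $t$-reduction makes the trellis smaller, the bound is $S^{2r}$, and this exponent is asymptotically sharp as $t$ and $m/t$ tend to infinity. None of these results requires an assumption on span lengths.

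The case $r=2$ covers all minimal trellises and yields a counterpart to the square-root bound. At any given time, no minimal trellis has more states than the worst of the minimal conventional trellises obtained by cutting the time axis somewhere.

Our main tool is a coordinate-free version of the displacement matrices of Nori and Shankar~\cite{NoSh06}, which treats a trellis and its dual symmetrically. We determine how local reductions act on it, and combine this with an exchange argument. For direct sums of repetition codes, choosing a span for each summand is the routing problem on a ring studied in~\cite{GaCo97,SSW98}, and our exchange is modeled on the uncrossing of two routes familiar from that setting.

\section{Trellises and Three Notions of Irreducibility}\label{S-Basics}
In this section we fix the terminology, following~\cite{GLF13}, and collect the known results that we need.

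Let $\F$ be a finite field and $\cC\subseteq\prod_{i\in\Z_m}\cA_i$ a linear code. The symbol spaces $\cA_i$ are finite-dimensional vector spaces over~$\F$, possibly zero. A \emph{trellis} $\cR$ consists of finite-dimensional state spaces $\cS_i$ and linear constraint codes $\cC_i\subseteq\cS_i\times\cA_i\times\cS_{i+1}$ for $i\in\Z_m$. A \emph{valid trajectory} is a sequence of symbols and states with $(s_i,a_i,s_{i+1})\in\cC_i$ for all~$i$, and $\cR$ is a trellis \emph{of}~$\cC$ if the symbol sequences of its valid trajectories form~$\cC$. The \emph{dual trellis} $\cR^\circ$ has the dual spaces $\hat\cS_i,\hat\cA_i$ and the constraints $(\hat s_i,\hat a_i,-\hat s_{i+1})\in\cC_i^\perp$. If $\cR$ is a trellis of~$\cC$, then $\cR^\circ$ is a trellis of~$\cC^\perp$; see~\cite{Fo01}.

We write $w_i(\cR)=\dim\cS_i$ and call $w(\cR)=\max_iw_i(\cR)$ the \emph{width} of~$\cR$. The least width of a trellis of~$\cC$ is denoted by $w^*(\cC)$; by duality, $w^*(\cC)=w^*(\cC^\perp)$. A trellis $\cR'$ is \emph{strictly smaller} than~$\cR$ if $w_i(\cR')\le w_i(\cR)$ for all~$i$, with at least one strict inequality. A trellis is \emph{minimal} if its code has no strictly smaller trellis.

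Throughout, we assume
\[
   2\le t<m\qquad\text{and put}\qquad r=\lceil m/t\rceil .
\]
A circular interval $[j,k)=\{j,\ldots,k-1\}$ has the \emph{interior} $(j,k)=\{j+1,\ldots,k-1\}$, whose complement in $\Z_m$ is $[k,j]$. A \emph{$[j,k)$-reduction} of~$\cR$ is a trellis $\cR'$ of the same code such that $w_i(\cR')\le w_i(\cR)$ for all~$i$, and which \emph{agrees with~$\cR$ outside $[j,k)$}, that is, has the same $\cS_i$ for $i\in[k,j]$ and the same $\cC_i$ for $i\in[k,j)$. It is \emph{strict} if it is strictly smaller than~$\cR$, and it is a \emph{$t$-reduction} if $[j,k)$ has at most $t$ elements.

\begin{defi}\label{D-Irr}
A trellis $\cR$ is called
\begin{itemize}
\item[(i)] \emph{$t$-irreducible} if all of its $t$-reductions are isomorphic to it, i.e., coincide with it up to state space isomorphisms;
\item[(ii)] \emph{$t$-terminal} if no finite sequence of $t$-reductions leads from~$\cR$ to a strictly smaller trellis;
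\item[(iii)] \emph{weakly $t$-irreducible} if it has no strict $t$-reduction.
\end{itemize}
We denote by $\rirr(m,t)$, $\rterm(m,t)$ and $\rweak(m,t)$ the least number $\rho$ such that $w(\cR)\le\rho\,w^*(\cC)$ for all codes~$\cC$ over~$\F$ with time axis $\Z_m$, and all trellises $\cR$ of~$\cC$ in the respective class.
\end{defi}

Notion~(i) is that of \cite[Def.~2.1]{GLF13}. Clearly (i)$\Rightarrow$(ii)$\Rightarrow$(iii), so $\rirr\le\rterm\le\rweak$. Minimal trellises are $t$-terminal, but they need not be $t$-irreducible. All three notions are invariant under dualization and under cyclic shifts of the time axis. Hence it will suffice to bound $w_0(\cR)$.

A trellis is \emph{trim} if each constraint code projects onto both of its state spaces, and \emph{proper} if its dual is trim. It is \emph{observable} if every codeword has only one valid trajectory, and \emph{controllable} if its dual is observable. These four properties together are abbreviated by TPOC. It is \emph{state-trim} (\emph{branch-trim}) if every state (every element of every $\cC_i$) occurs on a valid trajectory. An \emph{unobservable path on $[k,j]$} is a state sequence $(u_i)_{i\in[k,j]}$ with $(u_i,0,u_{i+1})\in\cC_i$ for all $i\in[k,j)$.

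\begin{theo}\label{T-Known}
{\rm(a) \cite[Thms.~4.1, 7.1]{GLF13}} If $\cR$ has no strict $2$-reduction, then $\cR$ and $\cR^\circ$ are TPOC and branch-trim, hence also state-trim.

{\rm(b) \cite[Thm.~6.1]{GLF13}} If $\cR$ and $\cR^\circ$ are TPOC, $j\ne k$, and neither has a nonzero unobservable path on $[k,j]$, then every $[j,k)$-reduction of~$\cR$ is isomorphic to~$\cR$.

{\rm(c) \cite{KoVa02,Fo15}} A state-trim and branch-trim trellis is a product of elementary trellises. In particular, its space of valid trajectories has a basis such that each member has zero states precisely on a circular interval (possibly empty or all of~$\Z_m$), and the nonzero states of the members at time~$i$ form a basis of~$\cS_i$.
\end{theo}

\section{The Cut-Set Bound and Motivating Examples}\label{S-Exa}
All comparisons with the optimal width rest on the following standard cut-set argument~\cite{WLK95,Fo01}. A nonempty set $P\subseteq\Z_m$ divides the time axis into the intervals $[j,k)$ between consecutive elements of~$P$, which we call the \emph{pieces} of~$P$. Let $\cC[P]$ be the subcode generated by the codewords that are supported on a single piece, and put $\kappa_P(\cC)=\dim\cC/\cC[P]$.

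\begin{lemma}\label{L-Cut}
Both $\kappa_P(\cC)$ and $\kappa_P(\cC^\perp)$ are at most $|P|\,w^*(\cC)$.
\end{lemma}
\begin{proof}
In a trellis of optimal width, the valid trajectories whose states vanish on~$P$ form a subspace of codimension at most $|P|\,w^*(\cC)$. Each of them splits into valid trajectories supported on the pieces, so its codeword lies in $\cC[P]$. The same argument applies to~$\cC^\perp$.
\end{proof}

Large irreducible trellises are obtained from repetition codes. The code $\{(x,x)\mid x\in\F\}$, with its coordinates placed at times $j\ne k$, has two evident trellises. One carries~$x$ from $j$ to~$k$ and has nonzero state spaces on $(j,k]$. The other carries it from $k$ to~$j$. Direct sums of codes and of trellises are formed at each time separately.

\begin{exa}\label{E-Irr}
Let $\cC$ be the direct sum of $r$ repetition codes: one at the times $(a-1)t$ and $at$ for each $a=1,\ldots,r-1$, and one at the times $m-1$ and~$0$. Carrying each symbol from the first named time to the second uses disjoint sets of state times. Thus $w^*(\cC)=1$.

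Let $\cR$ be the trellis in which the first $r-1$ symbols travel the other way around the circle. Then $w_0(\cR)=r$. Each summand has nonzero state spaces at no more than $m-t$ times. If $[j,k)$ has at most $t$ elements, then $[k,j]$ has at least $m-t+1$, so it contains a time at which the state space of the summand is zero. An unobservable path on $[k,j]$ must therefore vanish throughout. The dual trellis is of the same kind, with $(x,-x)$ in place of $(x,x)$, and both are TPOC. By Theorem~\ref{T-Known}(b), $\cR$ is $t$-irreducible. Hence $\rirr(m,t)\ge r$.
\end{exa}

\begin{exa}\label{E-Scalar}
The same effect occurs with $\cA_i=\F$ for all~$i$. Let $m$ be even and $t$ odd, and let $\cC=\{a\in\F^m\mid a_i=a_{i+t}\text{ for all even }i\}$. Carrying each symbol from $i$ to $i+t$ gives a trellis of width $(t+1)/2$. Carrying each from $i+t$ to~$i$ gives a trellis of width $(m-t+1)/2$, which is $t$-irreducible by the same argument.
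\end{exa}

\section{Displacement Forms and Local Reductions}\label{S-Forms}
In this section we attach to a trellis and its dual a sequence of bilinear forms, and describe how local reductions change it.

For a bilinear form $B$ on $\cC\times\cC^\perp$ put $\row B=B(\cC,\cdot)$ and $\col B=B(\cdot,\cC^\perp)$. These are spaces of linear functionals on $\cC^\perp$ and on~$\cC$, respectively, and both have dimension $\rk B$. For functionals $\eta$ on $\cC$ and $\xi$ on $\cC^\perp$ we write $\eta\otimes\xi$ for the form $(c,d)\mapsto\eta(c)\xi(d)$.

\begin{defi}
A \emph{displacement form} of~$\cC$ is a sequence $N=(N_i)_{i\in\Z_m}$ of bilinear forms on $\cC\times\cC^\perp$ such that
\begin{equation}\label{e-Rec}
  N_{i+1}(c,d)=N_i(c,d)+\inner{c_i,d_i}\quad\text{for all }i\in\Z_m.
\end{equation}
\end{defi}

Given one displacement form $N$, the others are the sequences $N+\Delta=(N_i+\Delta)_i$, where $\Delta$ is any bilinear form. We will often use the following consequence of~\eqref{e-Rec}, as well as its dual:
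\begin{equation}\label{e-Const}
  \text{if $c\in\cC$ is supported on $[j,k)$, then $N_i(c,\cdot)$ is the same for all $i\notin(j,k)$.}
\end{equation}

A \emph{labeling} of a trellis consists of linear maps $\sigma_i:\cC\to\cS_i$ and $\tau_i:\cC^\perp\to\hat\cS_i$ such that
\begin{equation}\label{e-Lab}
  (\sigma_ic,\,c_i,\,\sigma_{i+1}c)\in\cC_i,\qquad(\tau_id,\,d_i,\,-\tau_{i+1}d)\in\cC_i^\perp
\end{equation}
for all $c,d$ and~$i$. A labeling exists if and only if the trellis realizes a code $\cC'$ with $\cC\subseteq\cC'$ and $\cC^\perp\subseteq(\cC')^\perp$, that is, if and only if it is a trellis of~$\cC$. Pairing the two vectors in~\eqref{e-Lab} shows that
\[
   N_i(c,d)=\inner{\sigma_ic,\tau_id}
\]
is a displacement form. We say that it \emph{belongs to}~$\cR$. Its transpose belongs to~$\cR^\circ$. We have $\rk N_i\le w_i(\cR)$, with equality if and only if $\sigma_i$ and $\tau_i$ are surjective.

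Conversely, every displacement form $N$ belongs to a trellis with $w_i=\rk N_i$ for all~$i$. Indeed, put
\begin{equation}\label{e-BCJR}
  \cS_i=\cC/\{c\mid N_i(c,\cdot)=0\},\qquad \tau_id=N_i(\cdot,d),\qquad
  \cC_i=\{(\sigma_ic,c_i,\sigma_{i+1}c)\mid c\in\cC\},
\end{equation}
where $\sigma_i$ is the quotient map. Then \eqref{e-Lab} follows from~\eqref{e-Rec}. This is the tail-biting BCJR construction of~\cite{NoSh06}; see also~\cite{GLW11}.

\begin{theo}\label{T-Red}
Let $\cR$ be a trellis of~$\cC$ with labeling $(\sigma,\tau)$, and let $j\neq k$. Consider the displacement forms $N'$ that satisfy
\begin{equation}\label{e-New}
   N'_i(c,d)=\inner{\sigma_ic+u_ic,\ \tau_id+v_id}\quad\text{for all }i\in[k,j],
\end{equation}
where $c\mapsto(u_ic)_i$ and $d\mapsto(v_id)_i$ are linear maps from $\cC$ and $\cC^\perp$ into the spaces of unobservable paths on $[k,j]$ of $\cR$ and $\cR^\circ$, respectively.

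{\rm(a)} Every form belonging to a trellis of~$\cC$ that agrees with $\cR$ outside $[j,k)$ is of this kind.

{\rm(b)} Every choice of $u,v$ determines such a form $N'$. It belongs to a trellis $\cR'$ of~$\cC$ that agrees with $\cR$ outside $[j,k)$ and has $w_i(\cR')=\rk N'_i$ for $i\in(j,k)$.
\end{theo}
\begin{proof}
(a) Subtract the relations~\eqref{e-Lab} for the two labelings at the times $i\in[k,j)$.

(b) The maps $\sigma_i+u_i$ and $\tau_i+v_i$ satisfy~\eqref{e-Lab} for $i\in[k,j)$. Hence the forms~\eqref{e-New} satisfy~\eqref{e-Rec} for these~$i$, and they extend uniquely to a displacement form~$N'$. Define the state spaces and labels at the times in $(j,k)$, and then the constraint codes at the times in $[j,k)$, by applying~\eqref{e-BCJR} to~$N'$. The resulting trellis has a labeling with form~$N'$, and so it is a trellis of~$\cC$.
\end{proof}

Unobservable paths can be read off from the form. If $(u_i)$ is an unobservable path on $[k,j]$, then by~\eqref{e-Lab} the functional
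\begin{equation}\label{e-Fun}
   \xi=\inner{u_i,\tau_i(\cdot)}
\end{equation}
does not depend on $i\in[k,j]$. It lies in $\row N_i$ whenever $\sigma_i$ is surjective.

For the rest of this section let $\cR$ have no strict $2$-reduction. This includes all trellises in Definition~\ref{D-Irr}. By Theorem~\ref{T-Known}(a), the labeling is unique, so exactly one form~$N$ belongs to~$\cR$, and
\begin{equation}\label{e-Rank}
   w_i(\cR)=\rk N_i\quad\text{for all }i.
\end{equation}
By Theorem~\ref{T-Known}(c), the code has a basis of \emph{generators}~$g$, each with a \emph{gap} $\Gamma(g)=\{i\mid\sigma_ig=0\}$ that is a circular interval, such that the nonzero $\sigma_ig$ form a basis of~$\cS_i$. No gap is empty, since otherwise the coefficient of $\sigma_ig$ would be preserved by all branches and would give a nonzero trajectory of~$\cR^\circ$ with zero symbols. In the same way, $\cR^\circ$ has generators~$h$ with gaps $\Gamma(h)$. If $\eta_g$ and $\xi_h$ denote the coordinate functionals of these bases, then
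\begin{equation}\label{e-Col}
   \col N_i=\inner{\eta_g\mid i\notin\Gamma(g)},\qquad\row N_i=\inner{\xi_h\mid i\notin\Gamma(h)}.
\end{equation}
We call a generator \emph{active} if its gap does not contain~$0$. Thus $\cR$ and $\cR^\circ$ each have $w_0(\cR)$ active generators, and their gaps are ordinary intervals in $\{1,\ldots,m-1\}$.

The following reductions of rank one are a version of the expansion and trimming step in \cite[Thm.~6.3]{GLF13}.

\begin{lemma}\label{L-One}
Let $\cR$ have no strict $2$-reduction. Let $\Gamma,\Gamma'\subseteq\{1,\ldots,m-1\}$ be disjoint intervals, possibly empty, at least one of which has fewer than $t$ elements. Suppose that $\eta\in\col N_i$ for all $i\notin\Gamma$ and $\xi\in\row N_i$ for all $i\notin\Gamma'$. Then $N+\eta\otimes\xi$ belongs to a $t$-reduction of~$\cR$.
\end{lemma}
\begin{proof}
By duality we may assume $\Gamma'=(j,k)$ with $1\le k-j\le t$. For $i\in[k,j]$ choose $x_i\in\cS_i$ with $\xi=\inner{x_i,\tau_i(\cdot)}$. For $i\in[k,j)$, the vector $(x_i,0,x_{i+1})$ is orthogonal to all $(\tau_id,d_i,-\tau_{i+1}d)$. These exhaust $\cC_i^\perp$, because $\cR^\circ$ is observable and branch-trim. Hence $(x_i)$ is an unobservable path. Apply Theorem~\ref{T-Red}(b) with $u_ic=\eta(c)x_i$ and $v=0$. Then $N'=N+\eta\otimes\xi$. For $i\in(j,k)$ we have $\eta\in\col N_i$, so $\col N'_i\subseteq\col N_i$ and $\rk N'_i\le w_i(\cR)$.
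\end{proof}

\section{$t$-Terminal and $t$-Irreducible Trellises}\label{S-Upper}
We now show that a terminal trellis satisfies the cut-set bound in reverse, for a suitably chosen set of cuts.

Call an interval $[j,k)$ with $0\le j<k\le m$ \emph{admissible} if $k-j\le t$ or $m\le2t$. In either case, if an interval $\Gamma\subseteq\{1,\ldots,m-1\}$ is disjoint from $(j,k)$, then $\Gamma$ or $(j,k)$ has fewer than $t$ elements, as required in Lemma~\ref{L-One}. Note also that a $t$-reduction of a $t$-terminal trellis is again $t$-terminal and has the same state space dimensions. By~\eqref{e-Rank}, its form has the same ranks.

\begin{lemma}\label{L-A}
Let $\cR$ be $t$-terminal, and let $c\in\cC$ be supported on an admissible interval $[j,k)$. Let $\Gamma\subseteq\{1,\ldots,m-1\}$ be an interval disjoint from $(j,k)$. If $\eta\in\col N_i$ for all $i\notin\Gamma$, then $\eta(c)=0$.
\end{lemma}
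\begin{proof}
Otherwise we may assume $\eta(c)=-1$. By~\eqref{e-Const}, the functional $\xi=N_0(c,\cdot)$ lies in $\row N_i$ for all $i\notin(j,k)$. So $N'=N+\eta\otimes\xi$ belongs to a $t$-reduction. Now $\col N'_0\subseteq\col N_0$, and every element of $\col N'_0$ vanishes at~$c$, whereas $\eta\in\col N_0$ does not. Thus $\rk N'_0<\rk N_0$, a contradiction.
\end{proof}

Suppose that $c$ is supported on an admissible interval $[j,k)$, and that $g$ is an active generator with $\eta_g(c)\ne0$. By Lemma~\ref{L-A} and~\eqref{e-Col}, the gap $\Gamma(g)$ meets $(j,k)$. Hence $(j,k)\cup\Gamma(g)$ is an interval in $\{1,\ldots,m-1\}$, which we call an \emph{exchange interval}. The next lemma is the central step. It uses one non-strict reduction to make another one profitable.

\begin{lemma}\label{L-B}
Any two exchange intervals of a $t$-terminal trellis intersect.
\end{lemma}
\begin{proof}
Suppose that the exchange intervals $(j_a,k_a)\cup\Gamma(g_a)$, $a=1,2$, are disjoint. Let $c^1,c^2$ be the corresponding codewords, write $\eta_a=\eta_{g_a}$, and scale so that $\eta_a(c^a)=1$. By Lemma~\ref{L-A}, $\eta_1(c^2)=0$. Put $\xi=N_0(c^1,\cdot)$. By Lemma~\ref{L-One}, the form $N'=N+\eta_2\otimes\xi$ belongs to a $t$-reduction~$\cR'$. We claim that
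\[
   \eta_1+\eta_2\in\col N'_i\quad\text{for all }i\notin\Gamma(g_1).
\]
Fix such an~$i$, so that $\eta_1=N_i(\cdot,d)$ for some~$d$. If $i\notin(j_1,k_1)$, then $\xi(d)=N_i(c^1,d)=1$ by~\eqref{e-Const}, and therefore $N'_i(\cdot,d)=\eta_1+\eta_2$. If $i\in(j_1,k_1)$, then $i\notin\Gamma(g_2)$. In this case $\col N_i$ contains $\eta_1$, $\eta_2$ and $\col N'_i$, and it equals $\col N'_i$ because the ranks agree. This proves the claim.

Since $\Gamma(g_1)$ is disjoint from $(j_2,k_2)$, Lemma~\ref{L-A} applied to~$\cR'$ gives $(\eta_1+\eta_2)(c^2)=0$. But this value is~$1$.
\end{proof}

\begin{theo}\label{T-Term}
Let $\cR$ be a $t$-terminal trellis of~$\cC$. Then there is a time $p\neq0$ such that $w_0(\cR)\le\kappa_P(\cC)$ for every set $P\supseteq\{0,p\}$ whose pieces are admissible. Consequently,
\[
   \rterm(m,t)=2\ \text{ if }r=2,\qquad r\le\rterm(m,t)\le r+1\ \text{ if }r\ge3.
\]
\end{theo}
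\begin{proof}
Pairwise intersecting intervals on a line have a common point. So by Lemma~\ref{L-B} some $p\in\{1,\ldots,m-1\}$ lies in all exchange intervals (any $p$ will do if there are none). Let $V$ be the span of the active generators. Since $\dim V=w_0(\cR)$, it suffices to show $V\cap\cC[P]=\{0\}$.

Let $x\in V\cap\cC[P]$, and let $g$ be a generator with $\eta_g(x)\ne0$. Then $g$ is active, and $\eta_g(c)\neq0$ for some codeword $c$ supported on a piece $[j,k)$. Thus $p\in(j,k)\cup\Gamma(g)$. Since $p\in P$ is not interior to a piece, we get $p\in\Gamma(g)$. This holds for all generators occurring in~$x$, so $\sigma_px=0$. By~\eqref{e-Const}, $N_0(x,\cdot)=N_p(x,\cdot)=0$. Now~\eqref{e-Col} shows that no active generator occurs in~$x$, hence $x=0$.

If $r=2$ we take $P=\{0,p\}$, and otherwise $P=\{0,t,\ldots,(r-1)t\}\cup\{p\}$. The upper bounds follow from Lemma~\ref{L-Cut}, and the lower bounds from Example~\ref{E-Irr}.
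\end{proof}

\begin{rem}
The proof applies at most two reductions from Lemma~\ref{L-One} in succession, and uses only that the trellises so obtained are no smaller and have no strict $2$-reduction. Hence a trellis of width greater than $(r+1)w^*(\cC)$ is made strictly smaller by a sequence of at most three $t$-reductions.
\end{rem}

For $t$-irreducible trellises the extra cut is not needed.

\begin{theo}\label{T-Irr}
For all $2\le t<m$ we have $\rirr(m,t)=\lceil m/t\rceil$.
\end{theo}
\begin{proof}
In view of Example~\ref{E-Irr} and Theorem~\ref{T-Term}, it remains to show $w_0(\cR)\le r\,w^*(\cC)$ for a $t$-irreducible trellis~$\cR$ when $r\ge3$. We may assume $w_0(\cR)>0$. Choose a shortest gap among those of all active generators of $\cR$ and~$\cR^\circ$. By duality we may assume that it is the gap $\Gamma(h)$ of a generator of~$\cR^\circ$. We claim that some set $P\ni0$ with $|P|\le r$ meets the gap of every generator of~$\cR$. Only active generators need to be considered.

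If $|\Gamma(h)|\ge t$, then all their gaps have at least $t$ elements, and we take $P=\{0,t,\ldots,(r-1)t\}$. Suppose $|\Gamma(h)|<t$, and let $g$ be active. If $\Gamma(g)$ were disjoint from $\Gamma(h)$, then $N+\eta_g\otimes\xi_h$ would belong to a $t$-reduction by Lemma~\ref{L-One}. This is impossible, because $N$ is the only form belonging to a trellis isomorphic to~$\cR$. So $\Gamma(g)$ meets $\Gamma(h)$ and, being at least as long, contains one of its endpoints. We let $P$ consist of these endpoints and~$0$. This proves the claim.

Now let $d\in\cC^\perp[P]$. For a generator~$g$ choose $p\in P\cap\Gamma(g)$. The dual of~\eqref{e-Const} gives $N_0(g,d)=N_p(g,d)=0$. Hence $N_0(\cdot,d)=0$, and $w_0(\cR)=\rk N_0\le\kappa_P(\cC^\perp)\le r\,w^*(\cC)$.
\end{proof}

\section{The Value of Non-Strict Reductions}\label{S-Weak}
The arguments of the previous section are not available if only strict reductions are permitted. We first show that this costs at most a factor of two. The reductions used here alter the labels of the trellis and of its dual at the same time.

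\begin{lemma}\label{L-Lin}
Let $X$ be a bilinear form on $V\times W$, and let $A\subseteq V$, $B\subseteq W$ be subspaces. Put $a=\dim X(A,\cdot)$ and $b=\dim X(\cdot,B)$. Then there are linear maps $\phi:V\to A$ and $\psi:W\to B$ such that the form $X'(c,d)=X(c+\phi c,\,d+\psi d)$ has rank at most $\max\{0,\,\rk X-a-b\}$.
\end{lemma}
\begin{proof}
Factoring out the two kernels, we may assume that $X$ is nondegenerate. Shrinking~$B$ if necessary, we may also assume $a+b\le\dim V$. Both $A$ and the annihilator $B^\perp\subseteq V$ have codimension at least~$b$. As no vector space is the union of two proper subspaces, we can build, one vector at a time, a $b$-dimensional subspace $Z\subseteq V$ that meets both trivially. Choose a complement $A'\supseteq Z$ of~$A$. Since $Z\oplus B^\perp=V$, the space $B'=Z^\perp$ is a complement of~$B$. The restriction of $X$ to $A'\times B'$ has $Z$ in its kernel, so its rank is at most $\dim V-a-b$. Let $1+\phi$ and $1+\psi$ be the projections onto $A'$ along~$A$ and onto $B'$ along~$B$.
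\end{proof}

\begin{theo}\label{T-Weak}
For all $2\le t<m$ we have $\rweak(m,t)\le2\lceil m/t\rceil$.
\end{theo}
\begin{proof}
Let $\cR$ be weakly $t$-irreducible, with labeling $(\sigma,\tau)$ and form~$N$. Let $\tilde\cR$ be a minimal trellis of the same code with width $L=w^*(\cC)$ and form~$\tilde N$. Write $N=\tilde N+X$. If $\rk X\le2L$, then $w_0(\cR)\le3L\le 2rL$. So assume $\rk X>2L$.

Let $P=\{0,t,\ldots,(r-1)t\}$, and let $\cD$ be the space of codewords whose trajectory in~$\tilde\cR$ has zero states on~$P$. It has codimension at most $rL$. Splitting trajectories as in Lemma~\ref{L-Cut}, and using that $\tilde\cR$ is observable, we obtain $\cD=\bigoplus_I\cD_I$, where $I$ runs over the pieces of~$P$ and $\cD_I$ is supported on~$I$. By~\eqref{e-Const}, $\tilde N_i(\cD_I,\cdot)=0$ for all $i$ not interior to~$I$. Define $\hat\cD_I\subseteq\cC^\perp$ in the same way from~$\tilde\cR^\circ$, and put $a_I=\dim X(\cD_I,\cdot)$ and $b_I=\dim X(\cdot,\hat\cD_I)$. Then
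\begin{equation}\label{e-Two}
   \rk N_0\le rL+\sum_Ia_I,\qquad\rk N_0\le rL+\sum_Ib_I .
\end{equation}

Suppose $a_I+b_I>2L$ for some~$I$. Lemma~\ref{L-Lin} provides $\phi:\cC\to\cD_I$ and $\psi:\cC^\perp\to\hat\cD_I$ such that $\rk X'<\rk X-2L$. Let $[j,k)\supseteq I$ have exactly $t$ elements. Since $\phi c$ and $\psi d$ are supported on~$I$, we may apply Theorem~\ref{T-Red}(b) with $u_i=\sigma_i\phi$ and $v_i=\tau_i\psi$. For $i\in[k,j]$ we get
\[
   N'_i(c,d)=N_i(c+\phi c,\,d+\psi d)=\tilde N_i(c,d)+X'(c,d),
\]
so $N'=\tilde N+X'$. Therefore $\rk N'_i\le\rk X'+L<\rk X-L\le\rk N_i$ for all~$i$. As $(j,k)$ is nonempty, we have found a strict $t$-reduction, a contradiction.

Thus $a_I+b_I\le2L$ for each of the $r$ pieces. Adding the inequalities~\eqref{e-Two} yields $w_0(\cR)=\rk N_0\le2rL$.
\end{proof}

The next theorem shows that neither the factor~$2$ in Theorem~\ref{T-Weak} nor the summand~$1$ in Theorem~\ref{T-Term} can be replaced by a smaller constant.

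\begin{theo}\label{T-Lower}
Let $n\ge1$ be an integer. Over every finite field the following hold.

{\rm(a)} If $b\ge2$ is an integer with $b(t+2n+1)\le m$, then $\rweak(m,t)\ge(2bn+1)/(n+1)$.

{\rm(b)} If $r\ge3$ and $(r-1)t+4n+2\le m$, then $\rterm(m,t)\ge r+1-3/(n+1)$.
\end{theo}

The proof is given in Appendix~\ref{S-App}. The trellises are direct sums of $n$ layers. In each layer, long and short gaps alternate, and consecutive gaps overlap at a single time. The short gaps double the number of active generators. They are nested from layer to layer, so that the overlaps occur at different times and raise the optimal width by at most one. The nesting also allows an induction from the innermost layer outwards, which shows that no single reduction gains anything.

\begin{cor}\label{C-Asym}
If $t\to\infty$ and $m/t\to\infty$, then $\rweak(m,t)\sim2m/t$ and $\rweak(m,t)/\rterm(m,t)\to2$.
\end{cor}
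\begin{proof}
Take $n=\lfloor\sqrt t\rfloor$ and $b=\lfloor m/(t+2n+1)\rfloor$ in Theorem~\ref{T-Lower}(a), and use Theorems~\ref{T-Weak} and~\ref{T-Term}.
\end{proof}

\section{Comparison to Minimal and Conventional Trellises}\label{S-Min}
In this section we apply our results to the trellis classes of the earlier literature. Recall that among the trellises of~$\cC$ with $\cS_p=\{0\}$ there is one that minimizes all state spaces simultaneously. This is the minimal conventional trellis for the time axis cut at~$p$. Its state space at time~$e$ has dimension $\kappa_{\{e,p\}}(\cC)$; see~\cite{Va98}. It is clearly also a minimal tail-biting trellis.

\begin{theo}\label{T-Min}
Let $m\ge3$ and $e\in\Z_m$. Then
\[
  \max\{w_e(\cR)\mid\cR\text{ a minimal trellis of }\cC\}=\max_{p\ne e}\kappa_{\{e,p\}}(\cC).
\]
In particular, the largest width of a minimal trellis of~$\cC$ is attained by a conventional trellis, and every minimal trellis has width at most $2w^*(\cC)$.
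\end{theo}
\begin{proof}
A minimal trellis is $(m-1)$-terminal, and $m\le2(m-1)$. After a cyclic shift, Theorem~\ref{T-Term} gives the inequality ``$\le$''. The conventional trellises give ``$\ge$''. The last assertion follows from Lemma~\ref{L-Cut}.
\end{proof}

The factor~$2$ is attained by the code $\inner{1100,0011}$, whose conventional trellises have width~$1$ for the cut at time~$0$ and width~$2$ for the cut at time~$1$.

Theorem~\ref{T-Min} does not extend to the KV-trellises of~\cite{KoVa03,GLW11}, that is, the products of independent generators that have distinct starting and ending times and shortest possible spans from their starting times. The irreducible trellis in Example~\ref{E-Scalar} is such a product, and for $t=3$ its width is at least $(m-2)/4$ times the optimum.

Theorem~\ref{T-Term} also shows that sequences of reductions on half of the time axis already give the same guarantee on the width as minimality. The transition at $t=m/2$ is abrupt. For $m=2t$ the ratio $\rterm$ is~$2$, for $m=2t+1$ it is at least~$3$, and for $m=2t+4n+2\le3t$ it is at least $4-3/(n+1)$.

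\section{Conclusion}
We have determined the worst-case ratio between the width of a $t$-irreducible linear trellis and the optimal width. For $t$-terminal trellises we have determined it exactly when $t\ge m/2$, and to within~$1$ otherwise. For weakly $t$-irreducible trellises we have determined it asymptotically, as $t$ and $m/t$ grow. In that regime, permitting non-strict reductions halves the exponent in the worst-case number of states.

Our lower bounds need $t$ to be large in order to accommodate many layers. We do not know the growth rate of $\rweak(m,t)$ for fixed~$t$ beyond the bounds $r$ and~$2r$. We have also not considered the effect of restricting to the conservative reductions of~\cite{GLF13}, which may not enlarge any constraint code.

\appendix
\section{Proof of Theorem~\ref{T-Lower}}\label{S-App}
Fix integers $n\ge1$, $b\ge2$ and $f\ge0$ with $b(t+2n+1)+ft\le m$. We construct a code~$\cC$ and a weakly $t$-irreducible trellis $\cR$ of~$\cC$, which is $t$-terminal if $b=2$, such that
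\begin{equation}\label{e-Goal}
   w^*(\cC)\le n+1,\qquad w_0(\cR)=n(2b-1)+(f+1)(n+1).
\end{equation}
Part~(a) of the theorem is the case $f=0$, and part~(b) is the case $b=2$, $f=r-3$. Times are regarded as integers in $\{0,\ldots,m-1\}$.

\medskip\noindent\underline{Step 1: The layers.}
Let $M=2b-1$. Define the $M\times M$ matrix $Y$ by $Y_{\beta\alpha}=0$ if $\alpha-\beta$ is positive and odd, and $Y_{\beta\alpha}=1$ otherwise. With the standard basis vectors $e_\alpha$, one has
\begin{equation}\label{e-Y}
   (e_{\alpha+1}-e_{\alpha-1})^{\sf T}Y=e_\alpha^{\sf T},\qquad Y(e_{\alpha-1}-e_{\alpha+1})=e_\alpha\qquad(1<\alpha<M).
\end{equation}
The first two rows of~$Y$ have the entries $(1,1)$ and $(1,0)$ in the columns $1,M$. Together with~\eqref{e-Y} this shows that $Y$ is invertible. Its principal submatrices on $\{\alpha\}$ and on $\{\alpha,\alpha+1\}$ are unitriangular.

Put $z_q=q(t+2n+1)$ for $0\le q\le b$. The intervals $[z_q-n,z_q+n]$ with $1\le q<b$ are called \emph{sites}. For $l\in\{1,\ldots,n\}$, \emph{layer}~$l$ is built on the intervals
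\[
  \Gamma_{2q-1}=[z_{q-1}+l,\ z_q-l]\quad(1\le q\le b),\qquad
  \Gamma_{2q}=[z_q-l,\ z_q+l]\quad(1\le q<b),
\]
which we call \emph{long} and \emph{short}, respectively. They lie in $\{1,\ldots,z_b-1\}$. Let $K_i=\{\alpha\mid i\in\Gamma_\alpha\}$. This set consists of two consecutive indices if $i=z_q\pm l$ with $1\le q<b$, and has at most one element otherwise. With $K=K_i$ define
\[
   \tilde N_i=-Y_{*K}\,(Y_{KK})^{-1}\,Y_{K*},\qquad N_i=Y+\tilde N_i ,
\]
where $*$ stands for all indices and $\tilde N_i=0$ if $K$ is empty. Then $\rk\tilde N_i=|K_i|$. The rows and columns of~$N_i$ with index in~$K_i$ vanish, and the remaining block is the Schur complement of $Y_{KK}$ in~$Y$, which is invertible.

Going once around the time axis, $K_i$ changes exactly $2M$ times, each time by one index. At each change the two Schur complements differ by one pivot step, so $N_{i+1}-N_i=x_iy_i^{\sf T}$ for some $x_i,y_i\in\F^M$. Let $G$ and $H$ be the $M\times2M$ matrices with columns $x_i$ and~$y_i$. Then $GH^{\sf T}=\sum_i(N_{i+1}-N_i)=0$. Since $\tilde N_0=0$, the column space of~$G$ contains those of all~$\tilde N_i$, and hence all columns of~$Y$. So $\rk G=M$, and likewise $\rk H=M$. Thus $G$ and $H$ generate mutually dual codes, with one coordinate at each time~$i$ where $K_{i+1}\ne K_i$. In the bases given by their rows $g_\alpha$ and~$h_\alpha$, both $N$ and $\tilde N$ are displacement forms. We call $\Gamma_\alpha$ the gap of $g_\alpha$ and of~$h_\alpha$.

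\medskip\noindent\underline{Step 2: The trellis.}
Let $\cC$ be the direct sum of the $n$ layers and the following repetition codes.
\begin{itemize}
\item For each of $f$ disjoint intervals $\Gamma\subseteq\{z_b,\ldots,m-1\}$ with $t$ elements, take $n+1$ copies of the code with $N_i=0$ on~$\Gamma$, $N_i=1$ elsewhere, and $\tilde N_i=N_i-1$. The gap is~$\Gamma$.
\item Take $n+1$ copies of the code with $N_0=\tilde N_0=1$ and $N_i=\tilde N_i=0$ for $i\ne0$. The gap is $\{1,\ldots,m-1\}$.
\end{itemize}
In both cases the code is generated by $(1,1)$, with coordinates at the two times~$i$ where $N_{i+1}\neq N_i$. These gaps are also called long.

From now on $N$ and $\tilde N$ denote the block diagonal forms of~$\cC$, and $\cR$ is the trellis~\eqref{e-BCJR} of~$N$. Since the times $z_q\pm l$ are distinct, $\rk\tilde N_i\le n+1$ for all~$i$. As $N_0$ is invertible, \eqref{e-Goal} follows. By construction, the left and right kernels of~$N_i$ are spanned by the basis vectors whose gap contains~$i$. Every long gap contains at least $t$ times that lie in no site, and any two sites are separated on both sides by at least $t$ times.

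Fix a site $Z=[z-n,z+n]$, where $z=z_q$. In layer~$l$, let $\eta_l$ and $\xi_l$ be the coordinate functionals of $g_{2q}$ and~$h_{2q}$, and put
\[
   g_l^\pm=g_{2q\pm1},\qquad h_l^\pm=h_{2q\pm1},\qquad c^l=g_l^+-g_l^-,\qquad d^l=h_l^--h_l^+ .
\]
Let $E_l=\inner{\eta_1,\ldots,\eta_l}$ and $\Xi_l=\inner{\xi_1,\ldots,\xi_l}$. Let $V\subseteq\cC$ and $W\subseteq\cC^\perp$ be the annihilators of $E_n$ and~$\Xi_n$. They are spanned by all basis vectors except those with a short gap in~$Z$. In particular, $g_l^\pm,c^l\in V$ and $h_l^\pm,d^l\in W$. From~\eqref{e-Y} we obtain
\begin{equation}\label{e-Short}
   N_i(c^l,\cdot)=\xi_l\quad\text{and}\quad N_i(\cdot,d^l)=\eta_l\qquad\text{whenever }|i-z|>l.
\end{equation}

\medskip\noindent\underline{Step 3: No rank can drop unless another one rises.}
\emph{Let $\Delta$ be a bilinear form that vanishes on $V\times W$ and satisfies $\rk(N_i+\Delta)\le\rk N_i$ for all~$i$. Then equality holds for all~$i$, and for $l=1,\ldots,n$,}
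\begin{equation}\label{e-Tri}
   \Delta(g_l^\pm,\cdot)\in\Xi_{l-1},\qquad\Delta(\cdot,h_l^\pm)\in E_{l-1}.
\end{equation}

Restricting a bilinear form $B$ first to $\cC\times W$ and then to $V\times W$ shows that
\begin{equation}\label{e-Form}
   \rk B=\rk\big(B|_{V\times W}\big)+\dim\big(B(\cdot,W)\cap E_n\big)+\dim\big(\row B\cap\Xi_n\big).
\end{equation}
Let $\ell(i)$ be the number of $l\in\{1,\ldots,n\}$ with $|i-z|>l$. For $B=N_i$ the two intersections in~\eqref{e-Form} are $E_{\ell(i)}$ and $\Xi_{\ell(i)}$. Indeed, they contain these spaces by~\eqref{e-Short}, and they are no larger because $i$ lies in the short gaps of the layers $l>\ell(i)$.

Let $0\le l\le n$, and assume that \eqref{e-Tri} holds for the layers $1,\ldots,l$. Let $\ell(i)=l$ and $B=N_i+\Delta$. For $1\le a\le l$ we have $B(c^a,\cdot)\in\xi_a+\Xi_{a-1}$ and $B(\cdot,d^a)\in\eta_a+E_{a-1}$. Hence the two intersections for~$B$ contain $E_l$ and~$\Xi_l$. Since $B$ and $N_i$ agree on $V\times W$, formula~\eqref{e-Form} and the hypothesis force
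\[
   \rk B=\rk N_i\qquad\text{and}\qquad\row B\cap\Xi_n=\Xi_l .
\]
If $l<n$, apply this to $i=z\pm(l+1)$. This time has $\ell(i)=l$ and lies in the gap of $g_{l+1}^\pm$. So $\Delta(g_{l+1}^\pm,\cdot)=B(g_{l+1}^\pm,\cdot)$ lies in $\row B$. It also lies in~$\Xi_n$, because $g_{l+1}^\pm\in V$. Hence it lies in~$\Xi_l$. The transposed argument treats $h_{l+1}^\pm$. This completes the induction, and every time~$i$ has been covered along the way.

\medskip\noindent\underline{Step 4: The reductions.}
Let $\cK$ be the class of trellises $\cR'$ of~$\cC$ such that $w_i(\cR')\le w_i(\cR)$ for all~$i$, and some form $N'=N+\Delta$ with $\Delta|_{V\times W}=0$ belongs to~$\cR'$. It contains~$\cR$. For $\cR'\in\cK$ we have $\rk N'_i\le w_i(\cR')\le w_i(\cR)=\rk N_i$, and by Step~3 these numbers are equal. In particular, the labels $\sigma_i,\tau_i$ that define $N'$ are surjective.

\emph{We claim that if $[j,k)$ has at most $t$ elements and $(j,k)$ meets no site other than~$Z$, then every $[j,k)$-reduction of a member $\cR'$ of~$\cK$ lies in~$\cK$.}

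By \eqref{e-Short} and~\eqref{e-Tri}, for all $i\notin Z$ and all~$l$,
\begin{equation}\label{e-Onto}
   N'_i(\inner{c^1,\ldots,c^l},\cdot)=\Xi_l,\qquad N'_i(\cdot,\inner{d^1,\ldots,d^l})=E_l .
\end{equation}
Let $(u_i)$ be an unobservable path of~$\cR'$ on $[k,j]$, and let $\xi$ be its functional~\eqref{e-Fun}. Then $\xi\in\row N'_i$ for all $i\in[k,j]$. We show that $\xi$ vanishes on~$W$. Let $h$ be one of the basis vectors spanning~$W$. Its gap is long or lies in another site, so it contains a time $i\in[k,j]\setminus Z$. Then $N'_i(\cdot,h)=\Delta(\cdot,h)\in E_n$. By~\eqref{e-Onto} this functional equals $N'_i(\cdot,d)$ for some $d\in\inner{d^1,\ldots,d^n}$, and so $\xi(h)=\xi(d)$. If $h=h_l^\pm$, then by~\eqref{e-Tri} we may take $d\in\inner{d^1,\ldots,d^{l-1}}$. Since $d^l=h_l^--h_l^+$, induction on~$l$ gives $\xi(d^l)=0$ for all~$l$. Hence $\xi(h)=0$ for every such~$h$, that is, $\xi\in\Xi_n$.

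Now fix $i\in[k,j]\setminus Z$. We have just seen that $u_i$ is orthogonal to $\tau_i(W)$. By~\eqref{e-Onto} and the surjectivity of~$\tau_i$, we also have $u_i\in\sigma_i(V)$. Dually, the state at time~$i$ of any unobservable path of $(\cR')^\circ$ on $[k,j]$ is orthogonal to $\sigma_i(V)$ and lies in $\tau_i(W)$. Therefore every form~\eqref{e-New} obtained from~$\cR'$ agrees with $N'_i$ on $V\times W$ at time~$i$. The claim follows from Theorem~\ref{T-Red}(a).

\medskip
The interior of an interval with at most $t$ elements meets at most one site. Choosing $Z$ accordingly, we conclude that no $t$-reduction of~$\cR$ is strict. If $b=2$, there is only one site, so every sequence of $t$-reductions stays in~$\cK$, and $\cR$ is $t$-terminal.\hfill$\Box$

\end{document}
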